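# WHAT CAN REPLACE A DELETED BLOCK? THE MINIMAL EXACT STATE OF MOMENTUM TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under an isotropic penalty, one squared radius can stand in for the factors of a zero-gated low-rank slot. We determine what replaces this radius for an arbitrary coercive family of real-analytic losses, trained with Polyak or Nesterov momentum under a schedule that is not fixed in advance. Off a null set, and up to finite ambiguity, the smallest checkpoint summary that reproduces the loss values is a finite list of polynomials. The list contains a squared radius and generates an algebra closed under the Laplacian, even when the losses are transcendental. For Polyak momentum this gives a necessary and sufficient condition for compression to any prescribed size. For Nesterov momentum, every compression can be realized by virtual coordinates. If some continuous summary with $q$ numbers is exact on some open set, then one fixed affine subspace of dimension at most $4q^2+q$ contains a substitute for every checkpoint, and the unmodified optimizer runs inside it. The quadratic order is optimal. Examples show that no polynomial bound of this kind holds for Polyak momentum, and that the characterization fails without momentum.

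## 1 INTRODUCTION

Parameters that no longer affect a prediction can still affect training. Anonymous (2026) shows that the factors of a zero-gated slot keep acting through a shared constraint and a line search. Their squared distance to the anchor carries all of this influence, and its square root behaves as one virtual coordinate. The calculation depends on an isotropic quadratic penalty. It leaves a general question: *for which objectives can a block of parameters be replaced by fewer numbers, and what are those numbers?*

Existing exact reductions test a proposed statistic or treat one model class (Horstmeyer & Atay, 2016; Wang et al., 2026; Ziyin et al., 2026). We assume no form for the statistic and no algebraic form for the losses. We ask which checkpoints produce the same loss values and derive the structure from that relation.

**Three steps.** Varying the momentum schedule reveals a space of functions that is closed under inner products of gradients. This closure makes the generic sets of indistinguishable checkpoints equidistant, and averaging over them turns polynomials into polynomials. Nesterov's look-ahead reveals enough further information to identify these sets with group orbits inside an invariant subspace. A rank inequality then bounds the dimension of that subspace.

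**Contributions.** Theorem 2 identifies the minimal state for both momentum rules. Corollary 3 characterizes the losses that Polyak momentum can compress to $q$ numbers, with a test horizon independent of the block size. Theorem 4 converts any Nesterov summary into a small executable model and gives the optimal order of its size.

## 2 THE SUMMARY PROBLEM

**A block and its losses.** Let $x\in\mathbb R^n$ be the block to be replaced, and let $(f_i)_{i\in I}$ be the losses it may meet. For factors behind certified zero gates, a general anchor penalty is a family with one member. A regularizer that couples them to retained factors $u$, such as the orthogonality penalty of Zhang et al. (2023), gives the family $f(u,\cdot)$ indexed by $u$. The block may also be a whole network, with $i$ indexing minibatches.

**Updates and transcripts.** A step with parameters $(i,\alpha,\beta)$ sets $x^+=x+m^+$, where

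$$m^+=\beta m-\alpha\nabla f_i(x)\quad\text{(Polyak)},\qquad m^+=\beta m-\alpha\nabla f_i(x+\beta m)\quad\text{(Nesterov)}.\tag{1}$$

The *transcript* of a checkpoint $x_0$ lists the values $f_j(x_t)$ for all $j$, all $t\ge0$ and all schedules.

**Assumption 1 (Training class).** *The losses are real analytic on $\mathbb R^n$, and some finite linear combination of them tends to $+\infty$ as $\|x\|\to\infty$. A checkpoint has an empty buffer, $m_0=0$. Each step may use any index $i$ and any $(\alpha,\beta)$ in a fixed nonempty open set. Arithmetic is exact.*

Each transcript entry is analytic in the schedule. Agreement on an arbitrarily small range of hyperparameters therefore implies agreement for all real values, and we use all real values below.

A *summary with $q$ numbers* is a continuous map $S:U\to\mathbb R^q$ on a nonempty open set of checkpoints. It is *exact* if $S(x)=S(y)$ implies equal transcripts. The *state dimensions* $k_{\rm P}$ and $k_{\rm N}$ are the least $q$ for which an exact summary exists under the two rules.

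**Two spaces of functions.** Write

$$\Gamma(g,h)=\langle\nabla g,\nabla h\rangle=\tfrac12\big(\Delta(gh)-g\Delta h-h\Delta g\big).\tag{2}$$

Let $\mathcal A_{\rm P}$ be the smallest linear space that contains the losses and is closed under $\Gamma$.

Define *tree fields* and *tree functions* recursively as the expressions

$$\nabla^{j+1}f_i[Z_1,\dots,Z_j,\,\cdot\,]\qquad\text{and}\qquad\nabla^jf_i[Z_1,\dots,Z_j],\tag{3}$$

respectively, where $j\ge0$ and the $Z_l$ are tree fields. Each is a contraction of derivative tensors along the edges of a finite tree. Writing $\nabla_YZ$ for the derivative of $Z$ along $Y$, we have four elementary facts.

- The gradient of a tree function is a sum of tree fields, one for each vertex.
- If $Y$ and $Z$ are tree fields, $\nabla_YZ$ is a sum of tree fields.
- The inner product of two tree fields is a tree function, obtained by joining their roots.
- Every tree function other than a loss equals $\langle\nabla f_i,Z\rangle$ for a tree field $Z$, by cutting off a vertex of degree one.

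Hence the span $\mathcal A_{\rm N}$ of the tree functions is $\Gamma$-closed and contains $\mathcal A_{\rm P}$.

The *rank* of a set of analytic functions is the largest dimension spanned by their gradients at a point. It is attained on an open set with null complement. Following Mendes & Radeschi (2020), a *Laplacian algebra* is an algebra of polynomials that contains some $\|x-b\|^2$ and is closed under $\Delta$. By Eq. (2) it is $\Gamma$-closed.

## 3 WHAT AN EXACT SUMMARY MUST CONTAIN

**Theorem 2 (The minimal state is polynomial).** *Under Assumption 1, fix either rule and let $k$ be its state dimension. There are a point $b$ and polynomials $p=(p_1,\dots,p_N)$, homogeneous in $x-b$ and with $p_1=\|x-b\|^2$, such that:*

*(a) $\mathbb R[p]$ is a Laplacian algebra of rank $k$.*

*(b) $p$ is an exact summary on all of $\mathbb R^n$.*

*(c) For $x$ outside a closed null set, the checkpoints with the transcript of $x$ form a compact manifold of codimension $k$. Its finitely many components are level sets of $p$.*

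*If one of the losses has a unique minimizer, $b$ can be taken to be that point.*

By (c), every exact summary of a generic checkpoint determines $p$ up to finitely many values. This includes a radius, although Assumption 1 mentions neither an anchor nor a ball.

*Proof.* Let $\mathcal A$ be $\mathcal A_{\rm P}$ or $\mathcal A_{\rm N}$. Proposition 6 shows that two transcripts agree exactly when all functions in $\mathcal A$ agree. Proposition 7 then gives every assertion with $\operatorname{rank}\mathcal A$ in place of $k$.

Near a point where this rank is attained, $\operatorname{rank}\mathcal A$ functions from $\mathcal A$ determine all the others. Thus $k\le\operatorname{rank}\mathcal A$. Conversely, suppose a summary determines analytic functions of rank $r$. They separate the points of some $r$-dimensional disc in its domain, so the summary is injective on that disc. Invariance of domain gives $q\ge r$. □

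**Corollary 3 (Compression criterion for Polyak momentum).** *For every $q\ge1$ the following are equivalent.*

*(i) $k_{\rm P}\le q$.*

*(ii) Some summary with $q$ numbers determines the first $2^{q+1}-2$ steps of the Polyak transcript.*

*(iii) All losses are constant on the common level sets of a Laplacian algebra of rank at most $q$.*

*Proof.* Statement (i) implies (ii) by definition and (iii) by Theorem 2. Both converses use one observation. Suppose that, on some open set, every loss and every $\Gamma(g_j,g_l)$ is a smooth function of $g_1,\dots,g_r$. By the chain rule so is every element of $\mathcal A_{\rm P}$, and hence $k_{\rm P}\le r$.

Under (iii), choose $g_1,\dots,g_r$ in the algebra that attain its rank. Locally their level sets lie in those of the algebra, so the observation applies.

Under (ii), let $r_j$ be the rank of the iterated $\Gamma$-products of at most $2^j$ losses. If $r_{j+1}=r_j$, the observation gives $r_j=k_{\rm P}$. Since $r_0\ge1$, we obtain $r_q\ge\min(k_{\rm P},q+1)$. By Proposition 6(c), the summary determines all products of at most $2^q$ losses, so $r_q\le q$. □

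**From a statistic to a smaller model.** An affine subspace $W$ is *invariant* if every $\nabla f_i$ is tangent to $W$ along $W$. It is a *virtual model* if, in addition, every checkpoint in $\mathbb R^n$ has a substitute in $W$ with the same Nesterov transcript. The virtual coordinate of Anonymous (2026) is the case in which $W$ is a line through the anchor.

A *span method* queries only points in $x_0+\operatorname{span}\{\text{previous gradients}\}$. It chooses its coefficients from previous loss values and inner products of gradients. Examples are both rules in Eq. (1), line search, norm clipping, conjugate gradients and extragradient steps.

**Theorem 4 (Virtual coordinates are universal).** *Under Assumption 1, the least dimension $d$ of a virtual model satisfies*

$$k_{\rm N}\le d\le4k_{\rm N}^2+k_{\rm N}.\tag{4}$$

*Every span method produces the same loss values and gradient inner products from a checkpoint and from its substitute, and the second run stays in the virtual model. For every $r\ge1$ there are three polynomial losses of degree at most three with $k_{\rm N}\le2r$ and $d=r(r+3)/2$.*

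The hypothesis concerns one optimizer on one small open set. The conclusion covers all checkpoints and all span methods, and its bound does not involve $n$. Section 6 gives the proof.

## 4 READING INVARIANTS FROM LOSS VALUES

Consider three moves of a state $(x,m)$: a *drift* to $(x+tm,m)$, a *kick* to $(x,m+tZ(x))$ by a vector field $Z$, and a *rescaling* to $(x,tm)$. The first two have generators $\mathsf D=m\cdot\partial_x$ and $\mathsf V_Z=Z\cdot\partial_m$.

Let $\mathcal A$ be a $\Gamma$-closed space of analytic functions. Write $x\equiv y$ if all its members agree at $x$ and $y$. Let $\mathcal B$ consist of the functions $g(x,m)$, polynomial in $m$ with analytic coefficients, for which $g_a:=g(\cdot,\nabla a)$ belongs to $\mathcal A$ for every $a\in\mathcal A$. Then $\mathcal A\subset\mathcal B$, and $(x,0)$ and $(y,0)$ agree on $\mathcal B$ exactly when $x\equiv y$.

**Lemma 5 (Preserved agreement).** *We have $\mathsf D\mathcal B\subset\mathcal B$. Agreement on $\mathcal B$ is preserved by drifts, rescalings and kicks by $\nabla a$ with $a\in\mathcal A$. In particular,*

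$$x\equiv y\ \Longrightarrow\ x+\nabla a(x)\equiv y+\nabla a(y)\qquad(a\in\mathcal A).\tag{5}$$

*Proof.* For $g\in\mathcal B$, the polynomial $\varepsilon\mapsto g_{a+\varepsilon a'}$ takes values in $\mathcal A$, so its coefficients lie in $\mathcal A$. Since $\nabla\Gamma(a,a)=2\nabla^2a\,\nabla a$,

$$(\mathsf V_{\nabla a'}g)_a=\partial_\varepsilon g_{a+\varepsilon a'}\big|_0,\qquad(\mathsf Dg)_a=\Gamma(a,g_a)-\tfrac12\partial_\varepsilon g_{a+\varepsilon\Gamma(a,a)}\big|_0.$$

Both generators therefore preserve $\mathcal B$. Along a drift or a kick, $g$ is analytic in $t\in\mathbb R$ and all its derivatives at $t=0$ lie in $\mathcal B$. This preserves agreement. A rescaling replaces $g_a$ by $g_{ta}$. A kick followed by a drift gives Eq. (5). □

Let $K_x$ be the span of the tree fields at $x$. For $h\in K_x$, every Taylor coefficient of $t\mapsto\nabla f_i(x+th)$ lies in $K_x$, so $x+K_x$ is invariant. On any invariant subspace, induction in Eq. (3) shows that the tree fields are tangent and equal those of the restricted losses. Thus $x+K_x$ is the smallest invariant subspace through $x$.

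**Proposition 6 (What each rule observes).**

*(a) Two checkpoints have the same Polyak transcript if and only if they agree on $\mathcal A_{\rm P}$.*

*(b) They have the same Nesterov transcript if and only if they agree on $\mathcal A_{\rm N}$. In that case an affine isometry $x+K_x\to y+K_y$ sends $x$ to $y$ and preserves every loss, and all span methods behave identically from $x$ and $y$.*

*(c) An iterated $\Gamma$-product of $\ell$ losses is determined by $2\ell-2$ steps of the Polyak transcript.*

*Proof. Sufficiency.* A Polyak step is a rescaling, a kick and a drift, so Lemma 5 applies.

If $x$ and $y$ agree on $\mathcal A_{\rm N}$, the tree fields have equal Gram matrices there. Hence $Z(x)\mapsto Z(y)$ defines a linear isometry $T:K_x\to K_y$. For $h\in K_x$, the functions $f_i(x+th)$ and $f_i(y+tTh)$ have equal Taylor coefficients and so coincide. Both subspaces are invariant, so $T$ also carries gradients to gradients. Induction over the queries matches the runs of any span method.

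*Necessity for both rules.* Extend transcripts to arbitrary initial states $(x,m)$. Let $\mathcal O_H$ be the space of analytic functions of $(x,m)$ that are determined by the first $H$ steps. Let $\mathcal O$ be the space determined by the whole transcript. Composition with a step maps $\mathcal O_H$ into $\mathcal O_{H+1}$. Composition with a rescaling preserves $\mathcal O_H$, because a step sees $m$ only through $\beta m$. Both operations preserve $\mathcal O$.

Take a step with $\alpha=-t\beta$ and then rescale by $1/\beta$. The result is $(x+\beta m',m')$, where $m'=m+t\nabla f_i(x)$ for Polyak and $m'=m+t\nabla f_i(x+\beta m)$ for Nesterov. Continuity admits $\beta=0$. Differentiating at $(\beta,t)=(0,0)$ shows that $\mathsf D$ and $\mathsf V_{\nabla f_i}$ preserve $\mathcal O$ and map $\mathcal O_H$ into $\mathcal O_{H+1}$. Direct calculation gives

$$[\mathsf V_Y,[\mathsf V_Z,\mathsf D]]=-\mathsf V_{\nabla_YZ+\nabla_ZY},\qquad\mathsf V_Z\mathsf Da=\langle Z,\nabla a\rangle.\tag{6}$$

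For $Y=\nabla a$ and $Z=\nabla a'$, the field $\nabla_YZ+\nabla_ZY$ is $\nabla\Gamma(a,a')$. By induction, if $a$ is a product of $\ell$ losses, then $\mathsf V_{\nabla a}$ maps $\mathcal O_H$ into $\mathcal O_{H+2\ell-1}$ and $a\in\mathcal O_{2\ell-2}$. This proves (a) and (c).

*Necessity for Nesterov.* Drift by $-\beta$ and then apply the preceding map with $t=s/\beta$. The result is $(x+s\nabla f_i(x),\,m+(s/\beta)\nabla f_i(x))$. Let $\beta\to\infty$ and differentiate in $s$. It follows that $\nabla f_i\cdot\partial_x$ preserves $\mathcal O$.

Let $\mathcal S$ be the space of analytic fields $Z$ for which $\mathsf V_Z$ preserves $\mathcal O$, and put

$$\mathcal N=\{Y\in\mathcal S:\nabla_YZ\in\mathcal S\text{ for all }Z\in\mathcal S\}.$$

By Eq. (6), the condition defining $\mathcal N$ is equivalent to $\nabla_ZY\in\mathcal S$ for all $Z\in\mathcal S$. The identity $[Y\cdot\partial_x,\mathsf V_Z]=\mathsf V_{\nabla_YZ}$ gives $\nabla f_i\in\mathcal N$. For $Y,Y'\in\mathcal N$ and $Z\in\mathcal S$,

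$$\nabla_Z(\nabla_YY')=\nabla_Y(\nabla_ZY')+\nabla_{\nabla_ZY-\nabla_YZ}Y'\in\mathcal S.$$

Thus $\nabla_YY'\in\mathcal N$. Next,

$$\nabla^{j+1}f_i[Y_1,\dots,Y_j,\cdot]=\nabla_{Y_1}\big(\nabla^jf_i[Y_2,\dots,Y_j,\cdot]\big)-\sum_{l=2}^j\nabla^jf_i[Y_2,\dots,\nabla_{Y_1}Y_l,\dots,Y_j,\cdot].$$

Induction on $j$ puts the left side in $\mathcal N$ whenever all $Y_l\in\mathcal N$. Every tree field $Z$ therefore lies in $\mathcal N$, and $\langle\nabla f_i,Z\rangle=\mathsf V_Z\mathsf Df_i\in\mathcal O$. Together with the losses, these are all the tree functions. □

## 5 FROM INDISTINGUISHABLE CHECKPOINTS TO POLYNOMIALS

Let $\mathcal A$ be a $\Gamma$-closed space of analytic functions that has rank $k$ and contains a coercive function. Put $H_x=\{\nabla a(x):a\in\mathcal A\}$. Call $x$ *regular* if $\dim H_x=k$, and let $\Omega$ be the set of regular points. A *frame* at $x$ is a tuple $e\in\mathcal A^k$ with independent gradients there.

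The Gram matrix $G_e=(\Gamma(e_j,e_l))$ is constant on each $\equiv$-class. A frame at $x$ is therefore a frame on the whole class of $x$. Near each point of this class, all members of $\mathcal A$ are functions of $e$. The class is thus a closed submanifold of codimension $k$ with normal spaces $H_y$, and coercivity makes it compact. We call its components *leaves*. Write $L_x$ for the leaf through $x$ and $\sigma_L$ for normalized volume on a leaf $L$.

**Proposition 7 (Polynomial description of the leaves).** *There are $b$ and $p$ as in Theorem 2(a) such that every leaf is a level set of $p$, and the $\nabla p_j(x)$ span $H_x$ for $x\in\Omega$. Every continuous function on $\mathbb R^n$ that is constant on leaves is constant on all level sets of $p$. Any point that forms a class by itself can serve as $b$.*

The proof uses the following lemma, which is proved in Appendix A.

**Lemma 8 (Transport).** *Let $L$ be a leaf, $a\in\mathcal A$ and $\Phi_t=\mathrm{id}+t\nabla a$. The eigenvalues of $\nabla^2a$, with multiplicity, are constant on $L$. If $\Phi_t(L)$ meets $\Omega$, then $\Phi_t$ maps $L$ diffeomorphically onto a leaf and preserves normalized volume. In that case $\nabla a(y)\in H_{\Phi_t(y)}$ for all $y\in L$.*

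*Proof of Proposition 7. Any two leaves are parallel.* Given a leaf $L$ and any $z\in\mathbb R^n$, choose a nearest point $y\in L$. The vector $z-y$ is normal to $L$, so

$$z=y+\nabla a(y)\quad\text{for some }a\in\mathcal A.\tag{7}$$

Since $\Gamma(a,a)$ is constant on $L$, the map $\Phi_1$ moves every point of $L$ by exactly $\operatorname{dist}(z,L)$. By Eq. (5), its image lies in the class of $z$.

If $z$ is regular, that image is $L_z$. Thus $\operatorname{dist}(z',L)\le\operatorname{dist}(z,L)$ for all $z'\in L_z$, and exchanging $z$ and $z'$ gives equality. Fixing one leaf $L$ also gives a constant $C$ such that

$$\|z'\|\le\|z\|+C\qquad(z\in\Omega,\ z'\in L_z).\tag{8}$$

*Averaging.* Define $Eg(x)=\int g\,d\sigma_{L_x}$ on $\Omega$. The map just constructed carries $\sigma_{L_x}$ to $\sigma_{L_z}$ and moves points by at most $\|x-z\|$. If $g$ is locally Lipschitz on $\mathbb R^n$, then $Eg$ therefore extends to a locally Lipschitz function on $\mathbb R^n$. Coercivity shows that $E$ preserves compactness of support.

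Let $e$ be a frame on $L$. For small $c\in\mathbb R^k$, the leaves $L_c=\{y+\sum_jc_j\nabla e_j(y):y\in L\}$ fill a tubular neighborhood of $L$, on which $c$ is a smooth coordinate. There,

$$Eg|_{L_c}=\int_Lg\Big(y+\sum_jc_j\nabla e_j(y)\Big)\,d\sigma_L(y).$$

So $E$ preserves smoothness on $\Omega$, and differentiation at $c=0$ gives $\Gamma(e_j,Eg)=E\Gamma(e_j,g)$ on $L$. If $u$ is smooth on $\Omega$ and constant on leaves, taking $g=u$ shows that $\Gamma(e_j,u)$ is constant on $L$. Along $L$, the gradient $\nabla u$ is then a constant combination of the $\nabla e_j$. Consequently

$$E\Gamma(u,g)=\Gamma(u,Eg).\tag{9}$$

The map $c\mapsto e(L_c)$ has invertible derivative $G_e$ at zero, so the leaves in a small tube are exactly the level sets of $e$ in it. The coarea density $(\det G_e)^{-1/2}$ is constant on each of them. Cover $\Omega$ by countably many tubes and make them disjoint by successive differences. This gives $\int Eg\,dx=\int g\,dx$ for bounded, compactly supported Borel $g$.

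*Averaging commutes with the Laplacian.* Let $g$ be a polynomial and $h\in C_c^\infty(\mathbb R^n)$. The complement of $\Omega$ is null, and $Eg$ and $Eh$ are locally Lipschitz across it. Integration by parts is therefore valid. Using Eq. (9) twice,

$$\int Eg\,\Delta h=-\int\Gamma(Eg,h)=-\int\Gamma(Eg,Eh)=-\int\Gamma(g,Eh)=\int\Delta g\,Eh=\int(E\Delta g)\,h.$$

In the last step both sides equal $\int(E\Delta g)(Eh)$. Hence $\Delta Eg=E\Delta g$ as distributions, and some power of $\Delta$ annihilates $Eg$. By Eq. (8), $Eg=O((1+\|x\|)^{\deg g})$. Its Fourier transform is supported at the origin, so $Eg$ is a polynomial of degree at most $\deg g$.

The algebra $\mathcal P$ of polynomials that are constant on leaves thus equals $E(\mathbb R[x])$ and is closed under $\Delta$.

*A center exists.* The polynomial $w=E\|x\|^2$ has degree at most two and satisfies $\Delta w=2n$. By Eq. (8), the matrix of its quadratic part is at most $I$. Its trace is $n$, so it equals $I$. Thus $w=\|x-b\|^2+\text{const}$ for some $b$, and $\mathcal P$ is Laplacian.

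If $\{z\}$ is a class, the map from Eq. (7) sends all of $L$ to $z$. Then $\|x-z\|^2$ is constant on every leaf, and we may take $b=z$.

*Finitely many generators.* The operator $\frac12\Gamma(\|x-b\|^2,\cdot)$ is the Euler operator centered at $b$, so $\mathcal P$ is graded. By Hilbert's basis theorem, finitely many homogeneous $p_1,\dots,p_N\in\mathcal P$ generate the same ideal of $\mathbb R[x]$ as all its homogeneous elements of positive degree. Include $p_1=\|x-b\|^2$. Any such element is $g=\sum h_jp_j$ with $\deg h_j<\deg g$. Averaging gives $g=\sum(Eh_j)p_j$, and induction on the degree gives $\mathcal P=\mathbb R[p]$.

*Level sets and rank.* Let $u$ be continuous and constant on leaves. Approximate it uniformly by polynomials on large balls, and average. By Eq. (8) and density of $\Omega$, $u$ is a locally uniform limit of members of $\mathcal P$. It is therefore constant on level sets of $p$. Taking $u=\operatorname{dist}(\cdot,L)$ shows that each leaf is a full level set.

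Finally, $\nabla p_j(x)\in H_x$ on $\Omega$. Choose polynomials $g_l$ that are $C^1$-close to a frame $e_l$ near $L_x$. The matrix $\Gamma(e_j,Eg_l)(x)=E\Gamma(e_j,g_l)(x)$ is close to $G_e$ and hence invertible. So the gradients of $\mathcal P$ span $H_x$. □

## 6 ONE VIRTUAL MODEL FOR ALL CHECKPOINTS

The next inequality is known in the theory of transformation groups; see Püttmann (2002). We include its proof. Here $\operatorname{rk}G$ is the dimension of a maximal torus.

**Lemma 9.** *If a compact Lie group $G$ acts orthogonally on $V$ and some point has a finite stabilizer, then $\operatorname{rk}G\le\dim V-\dim G$.*

*Proof.* Induct on $\dim V$. If $V=0$, then $G$ is finite. Otherwise choose $v\ne0$ in an irreducible summand for a maximal torus. Its stabilizer satisfies $\operatorname{rk}G_v\ge\operatorname{rk}G-1$ and acts on $V'=(T_v(Gv)\oplus\mathbb Rv)^\perp$.

Points with finite stabilizer form a nonempty Zariski-open set, and $G\cdot(\mathbb Rv+V')$ contains a neighborhood of $v$. Some point $tv+v'$ with $v'\in V'$ therefore has a finite stabilizer. Then $v'$ has a finite stabilizer in $G_v$. By induction,

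$$\operatorname{rk}G-1\le\dim V'-\dim G_v=\dim V-\dim G-1.\qquad\square$$

*Proof of Theorem 4.* Take $\mathcal A=\mathcal A_{\rm N}$ and $k=k_{\rm N}$. Fix a regular point $x_0$ and put $W=x_0+K_{x_0}$. This subspace is invariant and contains $x_0+H_{x_0}$.

Write any checkpoint as $z=y+\nabla a(y)$ with $y\in L_{x_0}$, as in Eq. (7). By Eq. (5), the point $x_0+\nabla a(x_0)\in W$ is a substitute for $z$. So $W$ is a virtual model. Any other virtual model contains some $y\equiv x_0$, and hence contains $y+K_y$, which is isometric to $W$. Therefore $d=\dim W\ge k$. Proposition 6(b) gives the assertion about span methods.

Let $G$ be the group of affine isometries of $W$ that preserve every restricted loss. It is closed, and coercivity makes its orbits bounded. It is therefore a compact Lie group and acts orthogonally about a fixed point.

Its elements preserve the tree functions on $W$, so $Gx_0$ lies in the class of $x_0$. Conversely, let $y\in W$ satisfy $y\equiv x_0$. Proposition 6(b) gives a loss-preserving isometry from $W$ onto $y+K_y\subset W$. By dimension it is onto $W$, so it belongs to $G$. Thus $Gx_0$ is exactly the intersection of the class with $W$.

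The gradients of a frame at $x_0$ are tangent to $W$, so this intersection has dimension $d-k$. An element of $G$ that fixes $x_0$ fixes every tree field at $x_0$. These span $K_{x_0}$, so the stabilizer is trivial. Hence $\dim G=d-k$, and Lemma 9 gives $\operatorname{rk}G\le k$.

A compact Lie group of rank $r$ has dimension at most $4r^2$. Indeed, a circle or a classical simple factor of rank $r$ has dimension at most $2r^2+r$. The exceptional factors have rank and dimension $(2,14)$, $(4,52)$, $(6,78)$, $(7,133)$ and $(8,248)$. Ranks and dimensions add over factors. This proves Eq. (4).

*The quadratic order is attained.* Let $x=(B,v)$, with $B$ a symmetric $r\times r$ matrix and $v\in\mathbb R^r$. Take

$$f_0=\tfrac12(\|B\|_F^2+\|v\|^2),\qquad f_1=\tfrac12\|v\|^2,\qquad f_2=v^\top Bv.$$

Here $n=r(r+3)/2$. The losses are invariant under $O(r)$, whose generic orbits have dimension $r(r-1)/2$. Hence $k_{\rm N}\le2r$.

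The span of the tree fields contains $Y=(0,v)$, $Z=(vv^\top,2Bv)$ and $\nabla_YZ=(2vv^\top,2Bv)$. It therefore contains $(0,Bv)$ and, by repeated differentiation, every $Y_j=(0,B^jv)$. It also contains

$$\nabla^3f_2[Y_j,Y_l,\cdot]=\big(B^jvv^\top B^l+B^lvv^\top B^j,\ 0\big).$$

For generic $x$ the vectors $B^jv$ span $\mathbb R^r$. Then $K_x=\mathbb R^n$ and $d=n$. □

## 7 WHAT THE MINIMAL STATE CAN RUN

**Updates without the arrays.** Lemma 5, applied to $\mathbb R[p]$, gives polynomial maps $M$ and $Q$ with

$$\Gamma(p_j,p_l)=M_{jl}(p),\qquad p\Big(x+\sum_jc_j\nabla p_j(x)\Big)=Q(p(x),c).$$

At a regular point, store $s=p(x)$ and coefficients $c$ with $m=\sum c_j\nabla p_j$. Coefficients $\gamma$ for $\nabla f_i$ solve $M(s)\gamma=(\Gamma(p_j,f_i))_j$. The right side depends only on $s$, by Eq. (9). A Polyak step becomes

$$\tilde c=\beta c-\alpha\gamma,\qquad s^+=Q(s,\tilde c),\qquad M(s^+)c^+=\partial_tQ(s,t\tilde c)\big|_{t=1}.\tag{10}$$

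By Lemma 8, any solution $c^+$ represents the new buffer whenever the new iterate is regular. For $p=\|x-b\|^2$ we have $Q(s,c)=(1+2c)^2s$, which is the radial update of Anonymous (2026).

**The shared ball and the line search.** To include a ball centered at $b$, list $\|x-b\|^2$ among the losses. Projection is then a step of a span method. It also preserves agreement on $\mathcal B$, because drifts, rescalings and kicks by $x-b$ generate all invertible linear recombinations of $x-b$ and $m$. The loss values, squared step lengths and directional derivatives used in an acceptance test therefore agree as well. A controller built from these scalars makes the same decisions on the retained block, for rejected and accepted trials alike.

If $b$ is the unique minimizer of a loss, listing $\|x-b\|^2$ changes neither state dimension. By Proposition 7 it is locally a function of a frame, and the chain rule expresses each new $\Gamma$-product or tree function through old ones.

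**Curvature and noise need no further state.** By Lemma 8 and Proposition 7, $p$ determines the full Hessian spectrum of every loss.

Also, if $\xi$ has a rotation-invariant law, the law of $p(x+\xi)$ depends only on $p(x)$. For $\xi$ uniform on a sphere and $g\in\mathbb R[p]$, Pizzetti's formula writes $\mathbb E\,g(x+\xi)$ as a fixed linear combination of the values $\Delta^jg(x)$. Thus $p(x)$ determines all moments of the bounded random vector $p(x+\xi)$. Mixing over the radius gives the claim. Gradient steps with isotropic noise and no momentum are therefore reproduced in law.

**Two consequences for anchors.** Suppose $n\ge2$ and one number determines all losses before and after one plain gradient step of arbitrary size. It then determines every $f_i$ and $\Gamma(f_i,f_j)$, so the observation in Corollary 3 gives $k_{\rm P}=1$. The leaves are compact hypersurfaces contained in spheres about $b$, and hence are those spheres. A one-number reduction thus forces isotropy; compare Wang (1987).

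At the other extreme, take $f(x)=\sum_j\varphi(x_j)$ with $\varphi$ analytic, coercive, not quadratic and uniquely minimized at $0$. Dilations map level sets of $p$ into level sets, so the homogeneous Taylor terms of $f$ lie in $\mathbb R[p]$. These include a multiple of a power sum $\pi_r=\sum_jx_j^r$ with $r\ge3$. Since $\Gamma(\pi_r,\pi_l)=rl\,\pi_{r+l-2}$, the algebra contains infinitely many power sums and has rank $n$. For such a penalty, $\log\cosh$ for example, not one number can be saved over an unbounded horizon.

**Limits.** Appendix B gives three counterexamples.

- Polyak momentum can have state dimension at most $2\log_2n+1$ when there is no continuous symmetry and $d=k_{\rm N}=n$.
- Plain gradient steps can need strictly fewer numbers than the rank of any Laplacian algebra through which the losses factor.
- Without coercivity, the minimal state need not be polynomial.

Our states remain sufficient for plain steps, but we do not characterize the minimal state of plain steps in general. We do not treat checkpoints with nonempty buffers, coordinatewise preconditioners or rounding. We give no bound on the number or degrees of the global generators $p_j$. The certificate that keeps a gate at zero is taken as given.

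**Related results and conclusion.** Horstmeyer & Atay (2016) and Wang et al. (2026) give closure criteria for a specified projection of a flow. Ziyin et al. (2026) obtain moment closure and width reduction for neural quadratic forms. The preprint *Lost in Discretization* finds that the two momentum rules have different conservation laws. Theorems 2 and 4 supply converses to such reductions, for all coercive analytic losses and every state dimension.

Several tools come from elsewhere. Section 4 uses nonlinear observability (Hermann & Krener, 1977), the symmetric product of mechanical and gradient control systems (Lewis & Murray, 1997; Cortés et al., 2005), and the trees of Butcher (1963). The route from focal points through averaging to polynomials is due to Alexandrino & Radeschi (2015), Lytchak & Radeschi (2018) and Mendes & Radeschi (2020); see also Lytchak & Wilking (2024). Those works begin with a global foliation or submetry, or with an algebra already known to be Laplacian. A transcript provides none of these, so Section 5 works from $\Gamma$-closure alone. Parallel regular fibers of analytic maps appear in Alexandrino et al. (2021). Virtual models are analogous to the generalized sections of Gorodski et al. (2004).

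The squared radius left by a deleted slot is the rank-one case of a Laplacian algebra, and every minimal state of momentum training in our class has this form. Under Nesterov momentum the accompanying virtual coordinate also generalizes, at a quadratic cost that cannot be avoided.

## A TRANSPORT BETWEEN LEAVES

**Proof of Lemma 8.** By Eq. (5), $\Phi_t(L)$ lies in one class. Let $\mathcal Z$ be the set of $t$ for which that class is not regular. For a frame $e$ on $L$ and $y\in L$, the analytic function $t\mapsto\det G_e(\Phi_t(y))$ is nonzero at $0$ and vanishes on $\mathcal Z$. So $\mathcal Z$ is closed and discrete. For $t\notin\mathcal Z$, the connected set $\Phi_t(L)$ lies in a leaf $L_t$. Let $e'$ be a frame on $L_t$.

*The direction stays normal.* For $w\in T_yL$,

$$\langle D\Phi_t(y)w,\nabla a(y)\rangle=\langle w,\nabla a\rangle+\tfrac t2\langle w,\nabla\Gamma(a,a)\rangle=0.$$

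For small $s$, the map $D\Phi_s(y)$ is invertible and sends $T_yL$ onto the tangent space of $L_s$. Hence $\nabla a(y)\in H_{\Phi_s(y)}$. The analytic function

$$s\mapsto\nabla a(y)\wedge\nabla e'_1(\Phi_s(y))\wedge\dots\wedge\nabla e'_k(\Phi_s(y))$$

then vanishes for small $s$, because its $k+1$ factors lie in a space of dimension $k$. It vanishes for all $s$, and $s=t$ gives $\nabla a(y)\in H_{\Phi_t(y)}$.

*The step can be reversed.* Write $\nabla a(y)=\sum_jc_j\nabla e'_j(\Phi_t(y))$. The coefficients solve

$$(G_{e'}c)_j=\partial_se'_j(\Phi_s(y))\big|_{s=t},$$

with $G_{e'}$ evaluated on $L_t$. By Eq. (5) they do not depend on $y\in L$. Thus $z\mapsto z-t\sum_jc_j\nabla e'_j(z)$ is a smooth left inverse of $\Phi_t|_L$. An injective immersion of a compact manifold into a connected manifold of the same dimension is a diffeomorphism.

*The spectrum is constant.* The derivative $D\Phi_t(y)$ is block triangular with respect to the tangent and normal spaces of the two leaves. Therefore

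$$|\det(I+t\nabla^2a(y))|=J_t(y)\,\nu_t,\tag{11}$$

where $J_t>0$ is the Jacobian of $\Phi_t|_L$ and

$$\nu_t=\frac{\big|\det\big(\partial_\varepsilon e'_j(\Phi_t(y+\varepsilon\nabla e_l(y)))|_{\varepsilon=0}\big)_{j,l}\big|}{\sqrt{\det G_e(y)\,\det G_{e'}(\Phi_t(y))}}.$$

Two applications of Eq. (5) show that $\nu_t$ does not depend on $y$. For $t\notin\mathcal Z$, the determinant in Eq. (11) thus vanishes everywhere on $L$ or nowhere.

Fix $y_0\in L$. Every eigenvalue of $\nabla^2a(y)$, for every $y\in L$, then lies in the countable set

$$\{0\}\cup\{-1/t:t\in\mathcal Z\}\cup\operatorname{spec}\nabla^2a(y_0).$$

The ordered eigenvalues are continuous and $L$ is connected, so they are constant.

*Volume is preserved.* The left side of Eq. (11) is now independent of $y$, and it is nonzero for all but finitely many $t$. For those $t\notin\mathcal Z$ where it is nonzero, $J_t$ is constant on $L$. Continuity in $t$ extends this to every $t\notin\mathcal Z$. A diffeomorphism with constant Jacobian preserves normalized volume. □

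## B EXAMPLES AT THE BOUNDARY OF THE THEOREMS

**Polyak compression without a smaller model.** This example uses the Clifford foliations of Radeschi (2014). For $n=16^j$, the classification of real Clifford algebras gives anticommuting symmetric involutions $C_1,\dots,C_{8j}$ that generate all real $n\times n$ matrices. Take $f_0=\|x\|^2$ and $f_i=x^\top(2I+C_i)x$. For symmetric $B$ and $B'$,

$$\Gamma(x^\top Bx,\,x^\top B'x)=2x^\top(BB'+B'B)x.\tag{12}$$

The span of the losses is therefore $\Gamma$-closed, and $k_{\rm P}\le8j+1=2\log_2n+1$.

The tree fields span all fields $x\mapsto Tx$ with $T$ an arbitrary matrix. Hence $K_x=\mathbb R^n$ for $x\ne0$, and the tree functions $x^\top Tx$ determine $x$ up to sign. So $d=k_{\rm N}=n$. An isometry that preserves the losses is orthogonal and commutes with every $C_i$, so it is $\pm I$.

**Momentum cannot be dropped.** Identify $\mathbb R^6$ with $\Lambda^2\mathbb R^4$. For a unit vector $w\in\mathbb R^4$, let $\Pi_w$ be the orthogonal projection onto $w\wedge\mathbb R^4$. For $X\in\mathbb R^{6\times6}$ take $f_w(X)=\frac12\operatorname{tr}X^\top(I+\Pi_w)X$.

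We have $I+t\Pi_w=\Lambda^2(I+tww^\top)$. A plain step with $\alpha\ne1$ therefore multiplies $X$ by a scalar multiple of some $\Lambda^2T$. Every resulting loss value is a multiple of $\operatorname{tr}((\Lambda^2B)XX^\top)$, where $B$ is symmetric and depends only on the schedule. In the basis induced by an orthonormal eigenbasis of $B$, the matrix $\Lambda^2B$ is diagonal and the Hodge star $\star$ has zero diagonal. Thus $\Lambda^2B\perp\star$. The 20 coordinates of $XX^\top$ orthogonal to $\star$ form an exact summary for plain steps, including $\alpha=1$ by continuity.

Now let $\mathcal J$ be the space of symmetric matrices that represent members of $\mathcal A_{\rm P}$. As in Eq. (12), it is closed under symmetrized products. Summing $I+\Pi_w$ over an orthonormal basis gives $6I$, so $\Pi_w\in\mathcal J$. For $w\perp w'$, the commuting product $\Pi_w\Pi_{w'}$ is $\omega\omega^\top$ with $\omega=w\wedge w'$. Two such projections give $\langle\omega,\omega'\rangle(\omega\omega'^\top+\omega'\omega^\top)$. By continuity, $\omega\omega'^\top+\omega'\omega^\top\in\mathcal J$ for all decomposable $\omega$ and $\omega'$. So $\mathcal J$ contains every symmetric matrix, and $k_{\rm P}=21$. By Corollary 3, the losses factor through no Laplacian algebra of rank at most 20.

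**Coercivity cannot be dropped.** The loss $f=x_1\cos x_3+x_2\sin x_3$ is invariant under screw motions about the third axis. It is functionally independent of $\Gamma(f,f)=1+(x_2\cos x_3-x_1\sin x_3)^2$. The state dimension is therefore two, and the generic classes are unions of helices. A polynomial that is constant on these helices is periodic in $x_3$, hence independent of $x_3$, and hence a function of $x_1^2+x_2^2$. Such polynomials have rank one.
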